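# The Memory Cost of Adaptive Noise in Differentially Private $k$-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private stochastic PCA, one receives $n$ i.i.d. $d\times d$ matrices and must privately approximate the top-$k$ eigenspace of their mean. Düngler and Sanyal (2025) calibrate the privacy noise to the fluctuation of the samples, and leave the streaming setting open. We determine how much further an algorithm with $s$ bits of memory can reduce the error, on inputs where it can be removed entirely offline: noisy copies of a sign matrix.

For $k=1$, constant noise and a small constant error, polylogarithmically many samples suffice without privacy in $\tilde O(d)$ bits, and with privacy in $\tilde O(d^2)$ bits. We prove that with privacy and any intermediate memory, the sample complexity is $\tilde\Theta(d/\sqrt s)$. We also determine its dependence on the error and the noise level. The lower bound is unconditional, holds for every $k\le d/2$, and allows multiple passes. It rests on a new fingerprinting inequality for protocols with bounded communication.

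## 1 Introduction

Principal component analysis (PCA) summarizes data by its directions of largest variance. In *stochastic $k$-PCA*, the data are independent matrices $A_1,\dots,A_n$ with mean $\Sigma$, and the target is the top-$k$ eigenspace of $\Sigma$. A main attraction of iterative methods for this problem is that they never store a $d\times d$ matrix.

Under differential privacy (DP), these methods add noise to their updates. Liu et al. (2022) and Düngler and Sanyal (2025, 2026) make this noise proportional to a fluctuation parameter $\gamma$. For $k=1$ and a constant eigengap, their error is
$$\tilde O\Big(\sqrt{V/n}+\frac{\gamma d}{\varepsilon n}\Big),\tag{1}$$
where $V$ is the matrix variance. This is optimal on Gaussian data. On other data, far more adaptation is possible.

**Example 1 (Noisy copies of a graph).** Each of $n$ people reports the $\pm1$ adjacency matrix of the same graph, with every entry flipped independently with probability $1/4$. After normalization, $V=\Theta(1)$ and $\gamma=\Theta(d^{-1/2})$, so (1) asks for about $\sqrt d$ samples. Yet a private majority vote over polylogarithmically many reports recovers the graph exactly. The vote stores $d^2$ counters, whereas non-private PCA needs only about $d$.

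Are those counters necessary? Existing lower bounds for private PCA cannot say, because they ignore memory and the offline error here is zero. Non-private memory lower bounds cannot say either, because the non-private problem is easy.

**Our Contributions.** *We prove a memory–sample tradeoff for private PCA on this family, tight up to logarithmic factors for $k=1$ and constant $\varepsilon$.* In Example 1, for a small constant error, it reads as follows.

| Requirement | Memory in bits | Samples |
|---|---|---|
| No privacy | $\tilde O(d)$ | $\operatorname{polylog}d$ |
| $(\varepsilon,\delta)$-DP | $\tilde O(d^2)$ | $\operatorname{polylog}d$ |
| $(\varepsilon,\delta)$-DP | any $s$ in between | $\tilde\Theta(d/\sqrt s)$ |

In particular, the $\sqrt d$ samples required by (1) are optimal in nearly linear memory, although exponentially fewer suffice offline. The matching algorithm replaces Gaussian noise by the sampling error of a secret control variate.

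Section 2 fixes the model, Section 3 states the results, and Section 4 presents the fingerprinting inequality. Section 5 discusses earlier work and open problems. All proofs are in the appendix.

## 2 Problem formulation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. The symbols $\lesssim$, $O(\cdot)$, $c$ and $C$ involve absolute constants only. The notation $\tilde O$ also hides polynomial factors in $\log(nd/\delta)$ and $1/\varepsilon$. Throughout, $\varepsilon,\delta\in(0,1)$, and $d$ exceeds an absolute constant.

**Definition 1 (Utility).** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $P$ project onto its top $k$ eigenvectors. Following Düngler and Sanyal, the error of $U\in\mathbb R^{d\times k}$ with orthonormal columns is
$$\zeta(U)=\Big(1-\frac{\langle UU^\top,\Sigma\rangle}{\langle P,\Sigma\rangle}\Big)^{1/2}.$$

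**Definition 2 (Privacy).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal M(S')\in\mathcal O]+\delta$ for all events $\mathcal O$ and all sequences $S,S'$ that differ in one matrix.

Add/remove privacy implies this notion with parameters larger by constant factors.

**Definition 3 (Memory and communication).** An *$s$-bit algorithm* retains $s$ bits between samples. Each update is an arbitrary function of the state, the time, the current matrix and a secret read-only random string $\omega$. The output depends on $\omega$ and the final state.

A *$B$-bit protocol* outputs a function of $\omega$ and a transcript $\pi$. For each $\omega$, the transcript partitions the inputs into at most $2^B$ product sets $\mathcal R_1\times\dots\times\mathcal R_n$.

An $s$-bit algorithm with $p$ passes is a $pns$-bit protocol, with its sequence of states as the transcript. Only the output must be private. The memory and the transcript may reveal anything.

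**Assumption A (Noisy copies).** Fix a public matrix $0\preceq\Sigma_0\preceq I$ and $\theta\in(0,1/2]$. Put $V=\theta^{-2}$, $c_0=10^{-5}$ and $b=c_0/\sqrt d$.

- **A.1** $\Sigma=\Sigma_0+bX$ for an unknown symmetric $X\in\{\pm1\}^{d\times d}$.
- **A.2** $X$ is *admissible*: $\Sigma\succeq0$, $\lambda_1\le2$ and $\lambda_k-\lambda_{k+1}\ge1/4$.
- **A.3** $A_i=\Sigma_0+(b/\theta)Z_i$. The symmetric matrix $Z_i$ is obtained from $X$ by flipping each entry on or above the diagonal independently with probability $(1-\theta)/2$.

Then $\mathbb EA_i=\Sigma$ and $\mathbb E(A_i-\Sigma)^2=c_0^2(V-1)I$. Bilinear forms of $A_i-\Sigma$ in unit vectors are sub-Gaussian at scale $\sqrt{V/d}$. This is therefore an instance of the stochastic model behind (1), with matrix variance $\Theta(V)$ and $\gamma d=\Theta(\sqrt{Vd})$.

## 3 Main Results

### 3.1 Our Algorithm

We read a symmetric sign matrix $Z_i$ off the upper triangle of $A_i-\Sigma_0$, with the convention $\operatorname{sgn}0=1$. We then run the power method, using a fresh batch for each product $Xu$. Suppose there is room for about $m$ counters per row. For small $m$ we use the Gaussian mechanism. For large batches we denoise $X$ exactly, $m$ columns at a time. The following construction covers the range between these cases.

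Let $\Lambda=\lceil C\log(nd/\delta)\rceil$ and $\|u\|\le1$. Split the batch into $T$ windows of length $L=\lceil16V\Lambda/\varepsilon\rceil$. Let $S^t$ be the sum of the $Z_i$ in window $t$, and define
$$X^t=\operatorname{sgn}S^t,\qquad \bar Z=\frac1{\theta TL}\sum_tS^t,\qquad y=\frac1T\sum_tX^tu,\qquad \eta=\frac{\sqrt d}{T\sqrt m}.$$
A *replica* for row $j$ draws independent secret columns $l(t,r)$ from the distribution $\nu_l=|u_l|/\|u\|_1$, and equals
$$R_j=(\bar Zu)_j+\frac{\|u\|_1}{Tm}\sum_{t\le T}\sum_{r\le m}\operatorname{sgn}(u_{l(t,r)})\,(X^t-\bar Z)_{j,l(t,r)}.\tag{2}$$
It uses a few denoised entries to estimate, and subtract, the error of the plain average. For every fixed dataset its mean is $y_j$, which typically does not change when one sample changes. Rounding a replica to a random sign erases everything about its distribution except this mean.

**Algorithm 1: PrivProduct** (with constants $C_1\ll C_2\ll C_3$)

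1. In one pass, compute all replicas needed below. Also compute the minimum of $|S^t_{jl}|$ over $m$ further columns $l\sim\nu$ drawn for each $(t,j)$.
2. *Margin test.* Add $\mathrm{Lap}(6/\varepsilon)$ to this minimum. Return $\bot$ unless the result exceeds $2+6\Lambda/\varepsilon$.
3. *Spread test.* Take the maximum of $|R_j-R'_j|$ over all rows and $44\Lambda$ pairs of replicas per row. Add $\mathrm{Lap}(C_1\eta\sqrt\Lambda/\varepsilon)$. Return $\bot$ if the result exceeds $\sigma_*=C_2\eta\Lambda^{3/2}/\varepsilon$.
4. Set $\hat y=0$ and $H=C_3\eta\Lambda^2/\varepsilon$. Let $I_0\ge0$ be the least integer with $2^{I_0}H\ge\sqrt d$.
5. *Rounding.* For $\varrho=2^{I_0}H,\dots,2H,H$ and each row $j$, take $64\Lambda$ fresh replicas. Turn each into a random sign whose mean is $(R_j-\hat y_j)/(2\varrho)$, clipped to $[-1,1]$. Add $2\varrho$ times the average sign to $\hat y_j$.
6. Return $\hat y$.

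### 3.2 Upper Bound

**Theorem 1.** *Let $k=1$ and $m\in\{1,\dots,d\}$. There is a one-pass algorithm with $\tilde O(md)$ bits and the following properties.*

**Privacy:** *It is $(\varepsilon,\delta)$-DP on all inputs.*

**Utility:** *Under Assumption A, with probability at least $0.99$,*
$$\zeta(U)=\tilde O\Big(\sqrt{\frac Vn}+\frac{\sqrt{Vd}}{n}\min\Big\{1,\sqrt{\frac Vm}\Big\}\Big).$$
*Moreover, $n=\tilde O(Vd/m)$ samples suffice for $\zeta(U)\le1/(nd)$.*

**Proposition 1 (Either constraint alone).** *Under Assumption A, each of the following is achievable with probability $0.99$.*

1. *For $k=1$ and without privacy, $\tilde O(d)$ bits give error $\tilde O(\sqrt{V/n})$.*
2. *For every $k$ and with privacy, $\tilde O(d^2)$ bits and $\tilde O(V)$ samples give error zero.*

### 3.3 Lower Bound

**Theorem 2 (Main Theorem).** *For every $1\le k\le d/2$ there is a $\Sigma_0$ with the following property. Let $n\le B\le cVd^2$ and $\delta\le c/n$. If an $(\varepsilon,\delta)$-DP $B$-bit protocol satisfies $\mathbb E\,\zeta(U)^2\le\zeta^2$ for every admissible $X$, then*
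$$\zeta\ \gtrsim\ \min\Big\{1,\ \sqrt{\frac Vn}+\min\Big\{\frac{\sqrt{Vdk}}{\varepsilon n},\ \frac{Vd}{\sqrt{nB}}\Big\}\Big\}.\tag{3}$$
*The same holds under the weaker hypothesis $\mathbb E\|UU^\top-P\|_F^2\le16k\zeta^2$.*

*Remark.* For an $s$-bit algorithm with $p$ passes, the last term is $Vd/(n\sqrt{ps})$. When $ps\le\varepsilon^2Vd/k$, the inner minimum is $\Theta(\gamma d\sqrt k/(\varepsilon n))$. For $k=1$ this is the privacy term of (1). For general $k$ it is the privacy term of Düngler and Sanyal (2026), in our normalization.

**Corollary 1 (Sample complexity).** *Let $k=1$, fix $\varepsilon$, and put $\delta=d^{-3}$. Let $4\le V\le d$, $1/d\le\zeta\le c$ and $d\log^Cd\le s\le d^2$, with $d$ sufficiently large. In the worst case over $\Sigma_0$, the number of samples that a private one-pass $s$-bit algorithm needs for error $\zeta$ with probability $0.99$ is*
$$\tilde\Theta\left(\min\Big\{\frac V{\zeta^2}+\frac{\sqrt{Vd}}{\zeta}\min\Big\{1,\sqrt{\frac{Vd}s}\Big\},\ \ \frac{Vd^2}{s}\Big\}\right).$$

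Thus, until $ns$ reaches the exact-recovery scale $Vd^2$, memory up to $Vd$ does not improve (1). Beyond that, it reduces the privacy term by the factor $\sqrt{s/(Vd)}$ and no more. Taking $V=4$ and a small constant $\zeta$ gives $\tilde\Theta(d/\sqrt s)$.

## 4 Technical Results

Fingerprinting arguments show that an estimator correlated with the parameter must also correlate with the noise in its samples. For a parameter on the discrete cube this is false, as the majority vote shows. We prove that it remains approximately true when communication is limited.

Let $x$ be uniform on $\{\pm1\}^N$, with $N\ge2$. Given $x$, let the signs $z_{ie}$ be independent with means $\theta x_e$. Player $i$ holds $z_i=(z_{ie})_e$. Define the scores
$$q_{ie}=\frac{\theta}{1-\theta^2}(z_{ie}-\theta x_e).$$
Given $x$, they are independent and centered, and $|q_{ie}|\le2\theta$. Write $x^e$ for $x$ with coordinate $e$ flipped, and $\partial_eg(x)=\frac12x_e(g(x)-g(x^e))$.

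**Theorem 3 (Fingerprinting with bounded communication).** *Let the output $F$ of a $B$-bit protocol, a function $\phi(x)$, and fixed vectors $w_e$ of norm at most $1$ lie in one Euclidean space. Put $\alpha^2=\mathbb E\|F-\phi\|^2$ and $\iota^2=\sum_e\mathbb E\|\partial_e\phi\|^2$. Then*
$$\Big|\mathbb E\Big\langle F,\sum_ex_ew_e\Big\rangle-\sum_{i=1}^n\mathbb E\Big\langle F-\phi,\sum_eq_{ie}w_e\Big\rangle\Big|\lesssim\theta\sqrt B\,\Big(\alpha\sqrt{1+n\theta^2}+\iota\Big).$$

The dependence on $\sqrt B$, rather than $B$, is what makes the tradeoff tight. It requires cancellation across coordinates, although the protocol may learn many adaptively chosen coordinates almost perfectly.

The proof compares the posterior mean of each $x_e$ with the sum of its posterior scores. After we reveal a random set of coordinates, the cross-correlations of these differences are, up to a small remainder, the off-diagonal entries of a negative semidefinite matrix. Their total is therefore controlled by the diagonal.

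To prove Theorem 2, we take $\phi=P$. Accuracy makes the first correlation in Theorem 3 large, and privacy makes the second small.

## 5 Related Work and Open Problems

**Related Work.** Lower bounds for private stochastic PCA with unrestricted memory are due to Liu et al. (2022) and Cai, Xia and Zha (2024). Düngler and Sanyal (2026) close the gap in $k$ left by their first paper, and Gu et al. (2026) use a gap-free analysis of Oja's method for private PCA. Garg et al. (2026) prove memory–sample tradeoffs for sparse PCA without privacy.

The closest separations are those of Dinur et al. (2023) and Epasto, Lyu and Manurangsi (2026), who show that privacy can increase memory exponentially. The first assumes cryptography. The second is unconditional and already combines fingerprinting with communication complexity, but it concerns continual release with users who contribute repeatedly. Here the data are i.i.d., each person contributes once, and there is one output. Our memory gap is quadratic and our sample gap is exponential. We know of no earlier such tradeoff for private PCA.

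Several tools are borrowed. The tracing argument follows Bun et al. (2014), Dwork et al. (2015) and Cai, Wang and Zhang (2021). Bounding posterior scores by communication follows Barnes et al. (2020). Revealing random coordinates is the pinning method of Montanari (2008) and Raghavendra and Tan (2012), and our use of one-coordinate conditional means is in the spirit of Chatterjee (2007). Hadar et al. (2019) prove a related two-party bound for estimating correlations. The upper bound uses propose-test-release (Dwork and Lei, 2009), shrinking intervals (Biswas et al., 2020) and the noisy power method (Hardt and Price, 2014).

**Open Problems.** Our bounds match only for $k=1$ and constant $\varepsilon$. The optimal dependence on growing $k$ and small $\varepsilon$ remains open. Our samples are also general symmetric matrices, and we do not know whether rank-one samples admit an exponential sample gap.

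## 6 Conclusion

Privacy noise can sometimes be made far smaller than the fluctuation of the samples. On noisy copies of a sign matrix, this improvement must be paid for in memory, at the rate given by Corollary 1. Reaching the offline sample complexity requires nearly quadratic memory.

# Appendix

Appendix A collects standard facts. Appendices B, C and D prove the fingerprinting inequality, the upper bounds and the lower bound.

## A Preliminaries

**Lemma 1.** *Let the symmetric matrix $\Sigma$ have top-$k$ projector $P$ and gap $\Delta=\lambda_k-\lambda_{k+1}>0$. Every rank-$k$ projector $P'$ satisfies $\frac\Delta2\|P-P'\|_F^2\le\langle\Sigma,P-P'\rangle$. If $P'$ is a top-$k$ projector of $\Sigma+Y$, with $Y$ symmetric, then*
$$\|P-P'\|_F\le\tfrac2\Delta\big(\|YP\|_F+\|YP'\|_F\big).$$

*Proof.* In an eigenbasis of $\Sigma$,
$$\langle\Sigma,P-P'\rangle=\sum_{j\le k}\lambda_j(1-P'_{jj})-\sum_{j>k}\lambda_jP'_{jj}\ge\Delta(k-\langle P,P'\rangle).$$
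This is the first claim. For the second, optimality of $P'$ gives $\langle\Sigma,P-P'\rangle\le-\langle Y,P-P'\rangle$. Write $P-P'=P(P-P')+(P-P')P'$ and apply Cauchy–Schwarz. ∎

In particular, $\|UU^\top-P\|_F^2\le16k\,\zeta(U)^2$ for admissible $X$.

**Lemma 2.** *Let $F,F'$ be outputs of an $(\varepsilon,\delta)$-DP algorithm on neighboring inputs, and let $|g|\le M$. Then $\mathbb Eg(F)\le\mathbb Eg(F')+2\varepsilon\,\mathbb E|g(F')|+2\delta M$.*

*Proof.* Integrating Definition 2 over level sets gives $\mathbb Eg_+(F)\le e^\varepsilon\mathbb Eg_+(F')+\delta M$ and $\mathbb Eg_-(F)\ge e^{-\varepsilon}\mathbb Eg_-(F')-\delta M$. Subtract. ∎

**Lemma 3.** *A uniform symmetric sign matrix satisfies $\Pr[\|X\|>8\sqrt d]\le2e^{-d}$ and $\mathbb E\|X\|^3\le600d^{3/2}$.*

*Proof.* For a unit vector $u$, Hoeffding's inequality gives $\Pr[|u^\top Xu|>4\sqrt d]\le2e^{-4d}$. The norm is at most twice the maximum over a $1/4$-net of size $9^d$. For the moment, also use $\|X\|\le d$. ∎

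## B Proof of the Fingerprinting Inequality

**Step 1: The posterior.** Independently of everything else, draw a uniform ordering $e_1,\dots,e_N$ and a uniform $\kappa\in\{0,\dots,N_0-1\}$, where $N_0=\lfloor N/2\rfloor$. Put $J=\{e_{\kappa+1},\dots,e_N\}$. Let $\mathcal G$ be generated by these choices, by $\omega$ and $\pi$, and by all $x_e,z_{ie}$ with $e\notin J$. Let $\mathcal H$ be generated by $\mathcal G$ and $x$. Until Step 5, the indices $e,f$ range over $J$.

Given $\mathcal G$, the unrevealed inputs are conditioned to lie in a product set. Hence the posterior of $x_J$ is proportional to $\prod_i\psi_i(x)$, where $\psi_i(x)>0$ is the probability, given $x$, that player $i$'s unrevealed input lies in its factor. Given $\mathcal H$, the players' inputs are independent.

Define
$$\bar q_{ie}=\mathbb E[q_{ie}\mid\mathcal H],\qquad \ell_{ie}=1-2x_e\bar q_{ie},\qquad K^i_{ef}=\frac{\operatorname{Cov}(q_{ie},q_{if}\mid\mathcal H)}{\ell_{ie}\ell_{if}}.$$
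We view these as functions of $x_J$, with $\mathcal G$ held fixed. The likelihood ratio of $z_{ie}$ for flipping $x_e$ is
$$\frac{1-\theta x_ez_{ie}}{1+\theta x_ez_{ie}}=1-2x_eq_{ie}\in[1/3,3].$$
Changing measure in one coordinate, and then in two, gives
$$\ell_{ie}=\frac{\psi_i(x^e)}{\psi_i(x)}\in[1/3,3],\qquad \frac{\ell_{if}(x^e)}{\ell_{if}(x)}=1+4x_ex_fK^i_{ef}\quad(e\ne f).\tag{4}$$
Each $K^i$ is positive semidefinite, with diagonal entries at most $36\theta^2$. Finally, set
$$\tau_e=\mathbb E[x_e\mid\mathcal G,x_{-e}]=-x_e\tanh\Big(\frac12\sum_i\log\ell_{ie}\Big),\qquad a_e=1-\tau_e^2.\tag{5}$$

**Step 2: Information bounds.** Fix the ordering and any $\kappa<N$. Given $x$, $\omega$ and the revealed coordinates, the remaining $z_{ie}$ are independent. Their conditional mutual informations with $\pi$ therefore sum to at most $B\log2$. Pinsker's inequality yields
$$\sum_{i,e}\mathbb E\bar q_{ie}^{\,2}\le\frac{\theta^2}{(1-\theta^2)^2}\,2B\log2\le3\theta^2B.\tag{6}$$
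By (5), $-\sum_i\log\ell_{ie}=2x_e\operatorname{artanh}\tau_e$. Its expectation is $2\,\mathbb E[\tau_e\operatorname{artanh}\tau_e]\ge2\,\mathbb E\tau_e^2$. Also $\mathbb E\ell_{ie}=1$, and $t-1-\log t\le(t-1)^2$ for $t\ge1/3$. Thus $\mathbb E[-\log\ell_{ie}]\le4\,\mathbb E\bar q_{ie}^{\,2}$, and
$$\sum_e\mathbb E\tau_e^2\le6\theta^2B.\tag{7}$$

**Step 3: Pinning.** Write $\mathcal H_\kappa$ for $\mathcal H$ at a deterministic $\kappa$, with the ordering random. Put
$$M_\kappa=\sum_i\mathbb E\big(\mathbb E[q_{ie_N}\mid\mathcal H_\kappa]\big)^2.$$
By (6) and symmetry, $M_{N_0}\le3\theta^2B/(N-N_0)$. The variable $q_{ie_{\kappa+1}}$ is $\mathcal H_{\kappa+1}$-measurable and bounded by $2\theta$. Conditional Cauchy–Schwarz therefore gives
$$\sum_i\mathbb E\operatorname{Cov}(q_{ie_N},q_{ie_{\kappa+1}}\mid\mathcal H_\kappa)^2\le4\theta^2(M_{\kappa+1}-M_\kappa).$$
Here $(e_{\kappa+1},e_N)$ is a uniform pair of distinct elements of $J$. Averaging over $\kappa$ and telescoping,
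$$\mathbb E\sum_i\sum_{e\ne f}(K^i_{ef})^2\lesssim\frac{N^2\theta^2M_{N_0}}{N_0}\lesssim\theta^4B.\tag{8}$$

**Step 4: Cancellation.** Again fix the ordering and $\kappa$. Conditioning on $(\mathcal G,x_{-e})$ shows that every bounded $\mathcal H$-measurable $g$ satisfies
$$\mathbb E[\tau_eg]=\mathbb E[x_eg]-\mathbb E[a_e\,\partial_eg].\tag{9}$$
Let $e\ne f$. Since $\bar q_{if}=\frac12x_f(1-\ell_{if})$, equation (4) gives $\partial_e\bar q_{if}=\ell_{if}K^i_{ef}$ exactly.

Flipping $x_e$ changes the argument of $\tanh$ in $\tau_f$ by $\frac12\sum_i\log(1+4x_ex_fK^i_{ef})$. By (4), each logarithm has its argument in $[1/9,9]$. Taylor expansion of $\log$ and $\tanh$, followed by Cauchy–Schwarz, gives
$$\partial_e\tau_f=a_f\sum_iK^i_{ef}+O(r_{ef}),\qquad r_{ef}=n\sum_i(K^i_{ef})^2.$$
We have $\mathbb E[x_e\tau_f]=\mathbb E[x_ex_f]=0$, $\mathbb E[x_e\bar q_{if}]=0$ and $\mathbb E[q_{ie}q_{if}]=0$. Hence (9) and the law of total covariance give
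$$\begin{aligned}
\mathbb E[\tau_e\tau_f]&=-\textstyle\sum_i\mathbb E[a_ea_fK^i_{ef}]+O(\mathbb Er_{ef}),\\
\mathbb E[\tau_e\bar q_{if}]&=-\mathbb E[a_e\ell_{if}K^i_{ef}],\\
\mathbb E[\bar q_{ie}\bar q_{if}]&=-\mathbb E[\ell_{ie}\ell_{if}K^i_{ef}].
\end{aligned}$$
For $i\ne i'$, conditional independence gives $\mathbb E[\bar q_{ie}\bar q_{i'f}]=\mathbb E[q_{ie}q_{i'f}]=0$, also when $e=f$.

Set $D_e=\tau_e-\sum_i\bar q_{ie}$. For $e\neq f$, these identities combine into
$$\mathbb E[D_eD_f]=-\sum_i\mathbb E\big[(a_e-\ell_{ie})(a_f-\ell_{if})K^i_{ef}\big]+O(\mathbb Er_{ef}).$$
By the Schur product theorem, the matrix $\big(K^i_{ef}\langle w_e,w_f\rangle\big)_{e,f}$ is positive semidefinite. In its quadratic form, the negative of the off-diagonal part is at most the diagonal part. Therefore
$$\mathbb E\Big\|\sum_eD_ew_e\Big\|^2\le\sum_e\mathbb ED_e^2+36\theta^2\sum_{i,e}\mathbb E(a_e-\ell_{ie})^2+C\sum_{e\ne f}\mathbb Er_{ef}.$$
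We have $\mathbb ED_e^2\le2\mathbb E\tau_e^2+2\sum_i\mathbb E\bar q_{ie}^{\,2}$ and $(a_e-\ell_{ie})^2\le2\tau_e^2+8\bar q_{ie}^{\,2}$. Averaging over the ordering and $\kappa$, and using (6)–(8), we obtain
$$\mathbb E\Big\|\sum_{e\in J}D_ew_e\Big\|^2\lesssim\theta^2B(1+n\theta^2).\tag{10}$$

**Step 5: Conclusion.** Every coordinate lies in $J$ with the same probability $p_J\ge1/2$, independently of the data and $\omega$. Also $F$ is $\mathcal G$-measurable and $F-\phi$ is $\mathcal H$-measurable. So $p_J$ times the difference in Theorem 3 equals
$$\mathbb E\Big\langle F,\sum_{e\in J}\tau_ew_e\Big\rangle-\mathbb E\Big\langle F-\phi,\sum_i\sum_{e\in J}\bar q_{ie}w_e\Big\rangle
=\mathbb E\Big\langle F-\phi,\sum_{e\in J}D_ew_e\Big\rangle+\mathbb E\Big\langle\phi,\sum_{e\in J}\tau_ew_e\Big\rangle.$$
Cauchy–Schwarz and (10) bound the first term on the right. For the second, fix $J$. Then (9) and $\mathbb E[x_e\phi]=\mathbb E\,\partial_e\phi$ give $\mathbb E[\tau_e\phi]=\mathbb E[\tau_e^2\,\partial_e\phi]$. By Cauchy–Schwarz, $|\tau_e|\le1$ and (7), the second term is at most $\iota\sqrt{6\theta^2B}$ in absolute value. ∎

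## C Proof of the Upper Bounds

Put $\beta=e^{-\Lambda}$. Call a quantity *negligible* if it is at most $(nd\Lambda)^{O(1)}\beta$. With a large enough constant in $\Lambda$, all such quantities below are smaller than $\min\{\delta,(nd)^{-10}\}$.

**Lemma 4 (Private products).** *Let $0<\|u\|\le1$, with coordinates in $2^{-\Lambda}\mathbb Z$. Each of the following values of $h$ is attained by an $(\varepsilon,\delta)$-DP one-pass algorithm with $n'\le n$ samples and $\tilde O(md)$ bits. Under Assumption A it returns $Xu+g$, where for each fixed unit vector $v$ we have $|\langle g,v\rangle|\le h$ except with negligible probability.*

- *(a) $h=\tilde O(\sqrt{V/n'}+\sqrt{Vd}/n')$.*
- *(b) $h=0$, if $n'\ge L\lceil d/m\rceil$.*
- *(c) $h=\tilde O(V\sqrt d/(n'\sqrt m))$, if $m\ge V$ and $n'\ge L$.*

The assumption on $u$ lets us store every running sum exactly in $O(\Lambda)$ bits.

*Proof of (a).* Sum those vectors $Z_iu$ whose norm is at most $C\sqrt{d\Lambda}$. Apply the Gaussian mechanism, which needs standard deviation $O(\sqrt d\,\Lambda/\varepsilon)$, and divide by $\theta n'$.

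Admissibility gives $\|X\|\le2/b=O(\sqrt d)$. By Hoeffding's inequality, except with negligible probability, no vector is dropped and the sampling error along $v$ is $O(\sqrt{V\Lambda/n'})$. The Gaussian noise gives the second term of $h$. ∎

Call a triple $(t,j,l)$ *fragile* if $|S^t_{jl}|\le2$. Replacing one sample can change $X^t_{jl}$ only at fragile triples. For any set of tested triples, the margin test is $\varepsilon/3$-DP. It passes with probability at most $\beta$ if a tested triple is fragile.

Under Assumption A, Hoeffding's inequality shows that, except with negligible probability, all $t,j,l$ satisfy
$$X_{jl}S^t_{jl}\ge\theta L/2\ge16\Lambda/\varepsilon,\qquad |\bar Z_{jl}-X_{jl}|\le T^{-1/2}.\tag{11}$$
On such data every $X^t$ equals $X$, and the margin test fails with probability at most $\beta$.

*Proof of (b).* Assign each column $l$ to a window $t(l)$, with at most $m$ columns per window. Accumulate $\sum_lX^{t(l)}_{jl}u_l$ for each row $j$. Release this vector if the margin test on all triples $(t(l),j,l)$ passes. Accuracy follows from (11).

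For privacy, consider two neighboring inputs. If the first has no fragile tested triple, both give the same vector, and privacy follows from that of the test. Otherwise both return $\bot$ except with probability $e^\varepsilon\beta$. ∎

*Proof of (c).* Run Algorithm 1 with $T=\lfloor n'/L\rfloor$.

**Memory.** There are $O(\Lambda^2)$ replicas per row. Each needs $m$ counters for the current window and $O(1)$ running sums. For the $\bar Z$ part of (2), we read every arriving sample at all $Tm$ indices, which are regenerated from $\omega$. The margin test needs $md$ further counters.

**Replicas.** Fix an arbitrary dataset, and let $\sigma_j^2=\operatorname{Var}R_j$. The random summands in (2) are independent. Since $m\ge V$, each is bounded by $\sqrt d(1+\sqrt V)/(Tm)\le2\eta$. We use four facts.

(i) We have $\mathbb ER_j=y_j$. By Bernstein's inequality, $|R_j-y_j|\lesssim\sigma_j\sqrt\Lambda+\eta\Lambda$ except with probability $\beta$.

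(ii) We have $\sigma_j^2\le\eta^2\sum_{t,l}\nu_l(X^t-\bar Z)_{jl}^2$. Under (11), this is at most $\eta^2$.

(iii) The difference $R_j-R'_j$ is a sum of independent symmetric terms bounded by $4\eta$. Its variance is $2\sigma_j^2$ and its fourth moment is at most $12\sigma_j^4+32\eta^2\sigma_j^2$. If $\sigma_j\ge\eta$, the Paley–Zygmund inequality gives $\Pr[|R_j-R_j'|\ge\sigma_j]\ge1/44$.

(iv) Fix a neighboring dataset and use the same indices on both. The change in $R_j-R'_j$ is again a sum of independent symmetric terms. The $m$ terms of the affected window are at most $8\sqrt d/(Tm)$. The others are at most $4\sqrt d/(T^2m)$, because $\theta L\ge1$. By Hoeffding's inequality, the change is $O(\eta\sqrt\Lambda)$ except with probability $\beta$.

**Tests.** By (iv), the spread test is $(\varepsilon/3,\text{negligible})$-DP. Put $\mu_t=\sum_{j,l}\nu_l\mathbf 1[(t,j,l)\text{ is fragile}]$. Call a dataset *regular* if all $\sigma_j\le2\sigma_*$ and all $\mu_t\le\Lambda/m$.

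If some $\sigma_j>2\sigma_*$, then by (iii) the spread test passes with probability at most $2\beta$. If some $\mu_t>\Lambda/m$, the margin test misses all fragile triples with probability at most $e^{-m\mu_t}\le\beta$. So an irregular dataset passes both tests with negligible probability. By privacy of the tests, so does each of its neighbors.

It remains to compare two regular neighbors. Their targets satisfy
$$\|y-y'\|_1\le\frac{2\|u\|_1}{T}\cdot\frac\Lambda m\le\eta\Lambda.\tag{12}$$

**Rounding.** Define an *ideal* rounding step in which each sign has mean $(y_j-\hat y_j)/(2\varrho)$, clipped to $[-1/2,1/2]$. It depends on the data only through $y$. Its sign probabilities lie in $[1/4,3/4]$, so each sign has privacy loss at most $|y_j-y_j'|/\varrho$. By (12), the total loss is at most $128\Lambda\|y-y'\|_1/H\le\varepsilon/3$.

In the ideal process, $|\hat y_j-y_j|\le\varrho$ holds at the start of every stage, except with negligible probability. Indeed, it holds initially because $|y_j|\le\sqrt d$. Whenever it holds, no clipping occurs, and Hoeffding's inequality bounds the next error by $\varrho/2$ except with probability $\beta$.

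On a regular dataset, (i) gives $|R_j-y_j|\le H$ except with probability $\beta$. Also $|R_j-y_j|\le4\eta Tm$ always. Hence, while $|\hat y_j-y_j|\le\varrho$, clipping changes the mean of a real sign by $O(Tm\beta)$. The replicas are fresh and unbiased, so we can couple the two processes sign by sign. Their laws have negligible total variation distance.

The two tests and the rounding use independent randomness. Composition now proves privacy.

**Accuracy.** Under (11), the dataset is regular and $y=Xu$. By (11), (i) and (ii), both tests pass except with negligible probability. Condition the ideal process on a history with $\|\hat y-y\|_\infty\le H$ before its last stage. The final coordinate errors are then independent, centered and bounded by $3H$. Hoeffding's inequality gives $h=O(H\sqrt\Lambda)=\tilde O(\eta)$. ∎

*Proof of Theorem 1.* Split the data into $C\log(nd)$ batches, and use the best applicable part of Lemma 4. We may assume $n'\ge L$ and $h':=h+1/(nd)\le1$, since otherwise the claimed bound is trivial.

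Start from a uniform unit vector $u$. For each batch, round $u$ toward zero to a vector $\tilde u$ on the grid, and replace $u$ by the normalization of $\Sigma_0\tilde u+b(X\tilde u+g)$. If the subroutine returns $\bot$ or this vector vanishes, keep $u$. Each sample enters one private subroutine, so the algorithm is $(\varepsilon,\delta)$-DP.

Let $v_1$ be the top eigenvector. Apply Lemma 4 to $v_1$ and to the coordinate vectors. Except with negligible probability, every update is proportional to $\Sigma u+g'$, where, including rounding,
$$\|g'\|\le2c_0h',\qquad|\langle g',v_1\rangle|\le2c_0h'/\sqrt d.$$
Initially $|\langle u,v_1\rangle|\ge1/(200\sqrt d)$ with probability at least $0.995$. While this inequality holds, $|\langle g',v_1\rangle|\le|\langle u,v_1\rangle|/16$. The acute angle $\varphi$ between $u$ and $v_1$ then satisfies
$$\tan\varphi^+\le\frac{\lambda_2\tan\varphi+\|g'\|(1+\tan\varphi)}{\lambda_1-1/16}\le\frac{15}{16}\tan\varphi+12c_0h'.$$
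Thus $\tan\varphi$ never exceeds the larger of $1$ and its initial value, so the inequality persists. After $C\log(nd)$ steps, $\zeta(U)\le\tan\varphi\le h'$. ∎

*Proof of Proposition 1.* For the first claim, use Lemma 4(a) without Gaussian noise in the preceding proof. For the second, use one window, apply the margin test to all entries, and release $X^1$ if it passes. The proof of Lemma 4(b) applies unchanged, and $X^1=X$ determines $P$. ∎

## D Proof of the Lower Bound

*Proof of Theorem 2.* By Lemma 1, it suffices to work under the Frobenius hypothesis.

**The instance.** Partition $[d]$ into $k$ blocks of size at least $d/(2k)$. Let $\Pi$ project onto the vectors that are constant on each block, so that $\Pi_{jj}\le2k/d$. Put $\Pi^\perp=I-\Pi$ and $\Sigma_0=(I+\Pi)/2$.

For $e=(j,l)$ with $j\le l$, let $E_e$ have ones at $(j,l)$ and $(l,j)$ and zeros elsewhere. Take $X=\sum_ex_eE_e$ with $x$ uniform. By Lemma 3, $X$ is admissible except with probability $2e^{-d}$. For every $x$, fix a top-$k$ projector $P=P(x)$ of $\Sigma$.

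Let $F=UU^\top$, $\alpha^2=\mathbb E\|F-P\|_F^2$ and $\rho=\alpha/\sqrt k$. Then
$$\rho^2\le\min\{2,\ 16\zeta^2+4e^{-d}\}.\tag{13}$$

Define $w_e=\Pi^\perp E_e\Pi$ and $G=\sum_ex_ew_e=\Pi^\perp X\Pi$. For every matrix $Y$,
$$\|w_e\|_F^2\le\frac{4k}d,\qquad\sum_e\langle Y,w_e\rangle^2\le2\|Y\|_F^2,\qquad\frac{kd}4\le\mathbb E\|G\|_F^2=\sum_e\|w_e\|_F^2\le kd.\tag{14}$$
The first bound uses $\|E_e\Pi\|_F^2\le\Pi_{jj}+\Pi_{ll}$. The second holds because the $E_e$ are orthogonal with squared norms at most $2$. For the third, orthogonal unit vectors $u,v$ satisfy $\frac12\le\mathbb E(u^\top Xv)^2\le1$. Sum this over orthonormal bases of the ranges of $\Pi^\perp$ and $\Pi$.

**Accuracy forces correlation.** Lemma 1 gives $\|P-\Pi\|_F\le8b\|X\|\sqrt k$. Multiplying $P\Sigma=\Sigma P$ by $\Pi^\perp$ on the left and $\Pi$ on the right gives
$$\Pi^\perp P\Pi=2bG+2b\,\Pi^\perp\big(X(P-\Pi)-(P-\Pi)X\big)\Pi.$$
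Since $\|G\|_F\le\sqrt k\|X\|$, we get $\langle P,G\rangle\ge2b\|G\|_F^2-32b^2k\|X\|^3$. By Lemma 3 and (14),
$$\mathbb E\langle P,G\rangle\ge k\sqrt d\,\big(c_0/2-19200c_0^2\big)\ge c_0k\sqrt d/4.$$
Cauchy–Schwarz now yields
$$\mathbb E\langle F,G\rangle\ge(c_0/4-\rho)\,k\sqrt d.\tag{15}$$

**The target has small influences.** For admissible $x$, Lemma 1 gives
$$\|\partial_eP\|_F\lesssim b\big(\|E_eP(x)\|_F+\|E_eP(x^e)\|_F\big).$$
Both $x$ and $x^e$ are uniform, and $\sum_e\|E_eP\|_F^2=dk$ for every rank-$k$ projector $P$. Therefore
$$\iota^2=\sum_e\mathbb E\|\partial_eP\|_F^2\lesssim b^2dk+d^2ke^{-d}\lesssim k.\tag{16}$$

**Privacy limits tracing.** Put $\Gamma_i=\langle F-P,\sum_eq_{ie}w_e\rangle$. Define $\Gamma_i'$ by the same formula, but run the protocol with $Z_i$ replaced by an independent copy given $x$. Its output is then independent of $q_i$ given $x$. Hence $\mathbb E\Gamma_i'=0$, and (14) gives $\mathbb E\Gamma_i'^2\le8\theta^2\alpha^2$.

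Condition on $x$ and both datasets, and apply Lemma 2 with $M=\sqrt{2k}\,\|\sum_eq_{ie}w_e\|_F$. Since $\mathbb EM\lesssim k\sqrt d$,
$$\sum_i\mathbb E\Gamma_i\lesssim n\varepsilon\theta\alpha+n\delta k\sqrt d.\tag{17}$$
Independently of privacy, orthogonality of the scores and Cauchy–Schwarz give
$$\sum_i\mathbb E\Gamma_i\le2\theta\alpha\sqrt{nkd}.\tag{18}$$

**Combining the bounds.** Apply Theorem 3 with $\phi=P$ and the weights $w_e/\sqrt{4k/d}$. Insert (15)–(18), use $\rho\le\sqrt2$, and divide by $k\sqrt d$:
$$1\lesssim\rho\Big(1+\min\Big\{\frac{\varepsilon\theta n}{\sqrt{kd}},\ \theta\sqrt n\Big\}+\frac{\theta^2\sqrt{nB}}d\Big)+\frac{\theta\sqrt B}d+n\delta.$$
For small enough $c$, the last two terms can be absorbed. Thus
$$\rho\gtrsim\min\Big\{1,\ \max\Big\{\frac{\sqrt{Vdk}}{\varepsilon n},\sqrt{\frac Vn}\Big\},\ \frac{Vd}{\sqrt{nB}}\Big\}.$$
Since $n\le B\le Vd^2$, we have $Vd/\sqrt{nB}\ge\sqrt{V/n}\ge1/d$. The right side is therefore within a constant factor of that of (3), and is at least $1/d$. The exponential term in (13) can then be absorbed, which proves (3). ∎

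*Proof of Corollary 1.* The upper bound is Theorem 1, with $m$ equal to $s/d$ divided by a suitable polylogarithmic factor.

For the lower bound, run the given algorithm independently on $r=\lceil C\log(1/\zeta)\rceil$ disjoint batches. By Lemma 1, each output projector is within Frobenius distance $4\zeta$ of $P$ with probability $0.99$. Select one that is within $8\zeta$ of more than half of them, or the first one if none qualifies. It is within $12\zeta$ of $P$ except with probability $\zeta^2$, so its mean squared error is $O(\zeta^2)$.

This procedure is a private $rns$-bit protocol on $rn$ samples. If $rns>cVd^2$, then $n=\tilde\Omega(Vd^2/s)$. Otherwise $rn\le cd^2$, so $\delta\le c/(rn)$ and Theorem 2 applies. Solving (3) for $n$ gives the other term of the minimum. ∎
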